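\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\S}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}

\title{Hiding the Noise Profiles of Anonymous Crowd Sensors in State Estimation: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
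State estimation from anonymous crowd reports is studied. At each time, a random sensor measures a detectable linear system. The sensors share an output matrix of full row rank and differ in their noise covariances. Process and measurement noises are nondegenerate Gaussian, and the estimator is not told who reported. Leakage is the rate of mutual information between the sensor identities and the estimates, given the true states. Farokhi showed that additive noise brings the leakage below any $\epsilon>0$, by an argument that gives mean-square error $O(1/\epsilon)$. Here the least error over all causal estimators, including nonlinear and randomized ones, is shown to behave in one of three ways as $\epsilon\to0$: it stays bounded, it is $(\ln(1/\epsilon))^{\Theta(1)}$, or it is $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$. The regime is decided by a detectability test on the real and complex zeros of the quadratic forms given by differences of the covariances. In the last two regimes, every linear filter with independent additive noise, of any distribution, has error at least a power of $1/\epsilon$.
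\end{abstract}

\section{Introduction}
Crowd-sensing platforms fuse reports from personal devices of uneven quality~\cite{ganti}. Systems such as AnonySense and PEPSI are designed to keep the origin of a report from the operator~\cite{anonysense,pepsi}. Removing the name does not remove the noise profile, however. Someone who compares the published estimates with the truth can still learn when an accurate device was contributing. The operator must then hide an identity that it does not itself know.

Work on private filtering mostly protects a signal or a function of the state; see~\cite{leny} and, more recently,~\cite{liu,hu}. Farokhi~\cite{farokhi} made the sequence of contributing sensors the secret, and measured its leakage to an adversary who knows the state trajectory. Corollary~1 of~\cite{farokhi} states that Gaussian noise injected into a Luenberger observer achieves any leakage $\epsilon>0$. Its proof holds the error covariance fixed while the noise grows. This is harmless when the sensors share an output matrix, as in the example of~\cite{farokhi}, because the error covariance then drops out of the bound. In that case the observer never uses the identities, and the proof gives error $O(1/\epsilon)$.

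We determine how far this can be improved by any causal estimator that does not see the identities. We assume a detectable system, a common output matrix of full row rank, and nondegenerate Gaussian noises. Error $\exp(O(\sqrt{\ln(1/\epsilon)}))$, which is below every power of $1/\epsilon$, is then always achievable. It requires no knowledge of the crowd beyond a bound on its covariances. We prove a lower bound of the same form exactly when an algebraic condition fails. When the condition holds, the optimal error is either polylogarithmic or bounded, and a second condition tells which. The upper and lower bounds match up to constants in the exponents. Outside the bounded regime, linear filters with independent additive noise are polynomially expensive. We know of no earlier subpolynomial construction or converse for this problem.

The closest classical result is Dantzig's theorem that no nontrivial fixed-sample test for a normal mean has power independent of the variance~\cite{dantzig}. Stein avoided it by two-stage sampling~\cite{stein}, and Linnik studied the removal of nuisance parameters through ideals of analytic functions~\cite{linnik}. Our converse is a quantitative, dynamic relative of Dantzig's theorem in which the covariance changes with every sample.

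Several of our tools are borrowed. Lou, Bresler, and Pananjady~\cite{lou} showed that rounding a signed kernel can turn certain known noise laws into a Gaussian one far more accurately than adding noise can. We use the same rounding strategy for an unknown law. One of our kernels evaluates an entire function at a complex argument, an idea from measurement-error models~\cite{stefanski}. The other is the de~Boor--Fix formula for a blossom~\cite{deboor,ramshaw}, applied to independent estimates as in bias reduction by sample splitting~\cite{koltchinskii}. The converse uses a quantitative instance of Wiener's Tauberian theorem~\cite{wiener}.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:results} states the results, Section~\ref{sec:example} gives examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\subsection{Notation}
We write $x[a:b]=(x[a],\dots,x[b])$ and $\ii=\sqrt{-1}$. The transpose $u^\top$ involves no conjugation. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_1$ is the $L^1$ norm of a function or signed measure. Convolution is $*$, and $\widetilde f(u)=\int e^{-\ii u^\top h}f(h)\,dh$. The positive constants $c$ and $K$ depend only on the model and may change from line to line.

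\section{Problem Formulation}\label{sec:problem}
Following~\cite{farokhi}, the state $\bx[k]\in\RR^n$ and the report $\by[k]\in\RR^d$ obey
\begin{align}
\bx[k+1]=A\bx[k]+\bw[k],\qquad \by[k]=C\bx[k]+\mathbf v_{\bs[k]}[k],\qquad k\ge0,
\end{align}
where $\bs[k]\in\S=\{1,\dots,m\}$ is the reporting sensor. Three assumptions are in force throughout.

\begin{assumption}
The vectors $\bx[0]$, $\bw[k]$, and $\mathbf v_s[k]$ are independent centered Gaussians with covariances $X_0\succeq0$, $W\succ0$, and $V_s\succ0$, respectively.
\end{assumption}

\begin{assumption}
The identities $\bs[k]$ are i.i.d., independent of these vectors, and $p(s):=\mathbb P\{\bs[k]=s\}>0$ for all $s\in\S$.
\end{assumption}

\begin{assumption}
The pair $(A,C)$ is detectable and $C$ has full row rank.
\end{assumption}

\begin{definition}[Anonymous Estimator]
An anonymous estimator is a sequence of measurable maps $\hx[k]=g_k(\by[0:k],\boldsymbol\omega)$, where the private seed $\boldsymbol\omega$ is independent of all the variables above. It is \emph{linear} if $\hx[k]=\sum_{j\le k}F_{k,j}\by[j]+\boldsymbol\xi[k]$, with deterministic matrices $F_{k,j}$ and an arbitrary process $\boldsymbol\xi$ determined by the seed.
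\end{definition}

With a common $C$, the observer of~\cite{farokhi} is a linear anonymous estimator. Anonymity is essential to the problem: a party that knew $V_{\bs[k]}$ could top up every report to a common covariance and leak nothing. That remedy is unavailable when reports are unlabeled and the devices are uncalibrated or cannot be modified.

With $\be[k]=\hx[k]-\bx[k]$, the error and the leakage are
\begin{align}
\mathfrak P=\limsup_{T\to\infty}\frac1{T+1}\sum_{k=0}^T\E\|\be[k]\|^2,\qquad
\mathfrak I=\limsup_{T\to\infty}\frac{I(\bs[0:T];\hx[0:T]\,|\,\bx[0:T])}{T+1}.
\end{align}
These are the criteria of~\cite{farokhi}, with upper limits and the identity as weighting matrix.

\begin{definition}[Cost of Privacy]
An estimator is $\epsilon$-private if $\mathfrak I\le\epsilon$. The infimum of $\mathfrak P$ over $\epsilon$-private anonymous estimators is denoted by $\mathfrak D(\epsilon)$.
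\end{definition}

Our aim is to find the growth of $\mathfrak D(\epsilon)$ as $\epsilon\to0$.

\section{Results}\label{sec:results}
Let $q_s(u)=u^\top(V_s-V_1)u$, and call $u\in\CC^d$ \emph{neutral} if $q_s(u)=0$ for all $s\in\S$. For a real neutral $u$, the noise in $u^\top\by[k]$ has the same law for every sensor. For a complex neutral $u$, it has the same holomorphic moments. Consider two conditions on the eigenpairs $A\phi=\lambda\phi$, $\phi\in\CC^n\setminus\{0\}$.
\begin{itemize}
\item[(R)] Whenever $|\lambda|\ge1$, some neutral $u\in\RR^d$ has $u^\top C\phi\ne0$.
\item[(C)] Whenever $|\lambda|>1$, some neutral $u\in\CC^d$ has $u^\top C\phi\ne0$.
\end{itemize}
Condition (R) implies (C). We begin with what can be achieved.

\begin{proposition}\label{prop:upper}
The following hold for all sufficiently small $\epsilon>0$.
\begin{itemize}
\item[(a)] Under (R), $\mathfrak D(0)<\infty$.
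\item[(b)] Under (C), $\mathfrak D(\epsilon)\le(\ln(1/\epsilon))^K$. If also $A$ has no eigenvalue of modulus one, $\mathfrak D(\epsilon)\le K\ln^2(1/\epsilon)$.
\item[(c)] In all cases, $\mathfrak D(\epsilon)\le\exp(K\sqrt{\ln(1/\epsilon)})$. Here the estimator and $K$ depend on the crowd only through an upper bound on $\max_s\|V_s\|$.
\end{itemize}
\end{proposition}
\begin{proof}
The constructions are in Appendix~\ref{app:upper}.
\end{proof}

In part (c), the estimator collects $J$ conditionally independent estimates of the state. It then draws its output from a density that is almost affine in each of them. The expectation of such a function almost depends on the means alone, and the means carry no identity. Waiting for the $J$ estimates costs a factor $e^{O(J)}$ in error, while the leakage falls to $e^{-\Omega(J^2)}$. The next result shows that this exchange is optimal when (C) fails.

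\begin{proposition}\label{prop:lower}
The following hold for all sufficiently small $\epsilon>0$.
\begin{itemize}
\item[(a)] If (R) fails, $\mathfrak D(\epsilon)\ge(\ln(1/\epsilon))^c$.
\item[(b)] If (C) fails, $\mathfrak D(\epsilon)\ge\exp(c\sqrt{\ln(1/\epsilon)})$.
\end{itemize}
\end{proposition}
\begin{proof}
The argument is in Appendix~\ref{app:lower}.
\end{proof}

For part (b), we follow a characteristic function of the estimate as the trajectory is displaced along an unstable mode. Error at most $D$ forces this function to oscillate. Privacy forces it to be nearly a polynomial of degree $O(\ln D)$, which cannot oscillate often enough. The two propositions together give the main result.

\begin{corollary}[Trichotomy]\label{cor:main}
Under Assumptions 1--3, as $\epsilon\to0$,
\begin{align*}
\mathfrak D(\epsilon)=
\begin{cases}
O(1),&\text{if (R) holds},\\
(\ln(1/\epsilon))^{\Theta(1)},&\text{if (C) holds and (R) fails},\\
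\exp\big(\Theta(\sqrt{\ln(1/\epsilon)})\big),&\text{if (C) fails}.
\end{cases}
\end{align*}
\end{corollary}

No choice of gain, noise distribution, or noise correlation brings the mechanism of~\cite{farokhi} close to the last two rates.

\begin{proposition}\label{prop:linear}
If (R) fails and $\epsilon>0$ is sufficiently small, every $\epsilon$-private linear anonymous estimator has $\mathfrak P\ge\epsilon^{-c}$.
\end{proposition}
\begin{proof}
The argument is in Appendix~\ref{app:linear}.
\end{proof}

For typical unstable models, (C) only compares the number of sensors with the dimension of a report.

\begin{corollary}\label{cor:generic}
Fix $m$ and $d\le n$. For Lebesgue-almost every $(A,C,V_1,\dots,V_m)$ such that $A$ has spectral radius above one, $\mathfrak D(\epsilon)=O(\ln^2(1/\epsilon))$ if $m\le d$, and $\mathfrak D(\epsilon)=\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ if $m>d$.
\end{corollary}
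\begin{proof}
The argument is in Appendix~\ref{app:generic}.
\end{proof}

\section{Illustration}\label{sec:example}
Take first the two thermometers of~\cite{farokhi}, for which $d=1$, $V_1=10^{-1}$, and $V_2=10^{-2}$. Only $u=0$ is neutral, so the three regimes correspond to a spectral radius below, equal to, and above one. The two-room model of~\cite{farokhi} is stable and lies trivially in the first regime. Insulating the rooms from the outside creates an eigenvalue at one and gives the second. A thermal runaway gives the third.

With vector reports, one plant can display all three regimes. Let $n=d=m=2$, $A=2I$, $C=W=I$, and $V_1=2I$. Three choices of $V_2$ give the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
$V_2$&$q_2(u)$&neutral directions&$\mathfrak D(\epsilon)$\\\hline
$\mathrm{diag}(3,1)$&$u_1^2-u_2^2$&$(1,\pm1)$&bounded\\
$\mathrm{diag}(3,3)$&$u_1^2+u_2^2$&$(1,\pm\ii)$&between $(\ln(1/\epsilon))^c$ and $K\ln^2(1/\epsilon)$\\
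$\mathrm{diag}(3,2)$&$u_1^2$&$(0,1)$&$\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$
\end{tabular}
\end{center}
The third covariance is the average of the other two and the closest to $V_1$ in Frobenius norm, yet it is the most expensive to hide. In the first two rows, the discrepancy in the second coordinate can be used to cancel the discrepancy in the first. In the third row there is nothing to cancel it with. Making sensors more alike can therefore raise the cost of privacy.

\section{Conclusions and Future Work}\label{sec:conc}
Under Assumptions 1--3, the cost of hiding anonymous sensors is bounded, polylogarithmic, or $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$. Whenever it is unbounded, nonlinear processing is necessary to attain it. The results are asymptotic, and we have not determined the best constants in the exponents, even for a scalar system. Finding them, and treating unlabeled reports with different output matrices, are natural next steps.

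\appendices

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\subsection{Block estimators}
Let $P_<$, $P_=$, $P_>$ be the spectral projections of $A$ for the eigenvalues of modulus below, equal to, and above one. They are real and are polynomials in $A$. Put $B=nd$.

\begin{lemma}\label{lem:block}
Let $P\in\{P_=,P_>,P_=+P_>\}$ and $u_1,\dots,u_d\in\CC^d$. Suppose every eigenvector $\phi$ with $P\phi=\phi$ has $u_l^\top C\phi\ne0$ for some $l$. Put $u(j)=u_{1+\lfloor j/n\rfloor}$. Then there are $c_0,\dots,c_{B-1}\in\CC^n$, real if the $u_l$ are real, such that
\[
\zeta[k]:=\sum_{j=0}^{B-1}c_j\,u(j)^\top\by[k-B+j]
\]
differs from $P\bx[k]$ by a fixed linear function of the process and measurement noises at times $k-B,\dots,k-1$.
\end{lemma}
\begin{proof}
The space $\mathcal N=\{z\in\CC^n:u_l^\top CA^jz=0\text{ for all }l\text{ and }j\ge0\}$ is $A$-invariant. So is $P\mathcal N\subseteq\mathcal N$, which by hypothesis contains no eigenvector. Hence $P\mathcal N=\{0\}$. If $u(j)^\top CA^jz=0$ for all $j<B$, the Cayley--Hamilton theorem gives $u_l^\top CA^jz=0$ for all $j\ge(l-1)n$. Then $A^Bz\in\mathcal N$ and $PA^Bz=0$. Thus $PA^B=\sum_{j<B}c_ju(j)^\top CA^j$ for some $c_j$, and $\bx[k-B]$ cancels in $\zeta[k]-P\bx[k]$.
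\end{proof}

A \emph{stream} for $P$ with period $N$ releases a vector $\bz[k]\in\RR^n$ once every $N$ steps, using earlier reports and fresh randomness. It estimates $P\bx[k+j]$ by $A^jP\bz[k]$ for $0\le j<N$, and by zero before its first release. From that release on, its mean-square error is at most
\begin{align}\label{eq:streamerror}
K\alpha^2\Big(N+\sup_k\E\|\bz[k]-P\bx[k]\|^2\Big),\qquad \alpha:=1+\max_{0\le j\le N}\|A^jP\|.
\end{align}
Our estimates are sums of at most two streams whose projections add up to $P_=+P_>$. The remaining component $P_<\bx[k]$ has bounded second moment.

No report will be used twice, and there will be at most one release per step. Let $\boldsymbol\sigma_k$ list the sensors whose reports enter $\bz[k]$. Given the trajectory $\bx$, the pairs $(\boldsymbol\sigma_k,\bz[k])$ are independent of each other and of the unused identities. Data processing therefore gives
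\begin{align}\label{eq:streamleak}
\mathfrak I\le\sup_k I(\boldsymbol\sigma_k;\bz[k]\,|\,\bx).
\end{align}

Under (R), choose real neutral $u_1,\dots,u_d$ whose span contains all real neutral vectors. Take $P=P_=+P_>$, $N=B$, and $\bz[k]=\zeta[k]$. The law of $\bz[k]$ given $\bx$ and $\boldsymbol\sigma_k$ does not depend on $\boldsymbol\sigma_k$. This proves part (a).

\subsection{From signed kernels to releases}
Let $\varphi_R$ be the density of $\mathcal N(0,R^2I_n)$ and put $f_z(a)=\varphi_R(z-a)$. Let $\mathcal H_r$ be the real span of the Hermite polynomials of total degree $r$ in a standard Gaussian vector $g\in\RR^n$. We use two standard facts~\cite[Chs.~3 and~5]{janson}. First,
\begin{align}\label{eq:wick}
D^rf_z(a)[e_1,\dots,e_r]=f_z(a)\,\ell\Big(\frac{z-a}R\Big),\qquad \ell\in\mathcal H_r,\quad \|\ell\|_{L^2}\le\sqrt{r!}\prod_{l=1}^r\frac{\|e_l\|}R.
\end{align}
Indeed, $\ell$ is the Wick product of the variables $e_l^\top g/R$, and its squared norm is the permanent of their covariance matrix. Second, hypercontractivity gives $\|\ell\|_{L^J}\le J^{r/2}\|\ell\|_{L^2}$ for $\ell\in\mathcal H_r$ and $J\ge2$.

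Fix a release time $k$, and write $\E_\sigma$ for expectation given $\boldsymbol\sigma_k=\sigma$.

\begin{lemma}\label{lem:round}
Let $J\ge2$, $\tau>0$, $R\ge16J\tau$, and $\delta=(16J\tau/R)^J$. Let $\theta\in\RR^n$ be a linear function of the reports used, and let
\[
\mathcal K(z)=\varphi_R(z-\theta)\Big(1+\ell\Big(\frac{z-\theta}R\Big)\Big),\qquad \ell=\sum_{r\ge1}\ell_r,
\]
where $\ell_r\in\mathcal H_r$ is determined by those reports. Suppose there are a random variable $\Delta\ge0$ and a function $\mathcal Q(z|\bx)$ such that, for every $\sigma$,
\begin{itemize}
\item[(i)] $\|\ell_r\|_{L^2}\le(\Delta/R)^r/\sqrt{r!}$ for all $r$, and $(\E_\sigma\Delta^a)^{1/a}\le\tau\sqrt a$ for all $a\ge1$;
\item[(ii)] $\E_\sigma\|\theta-P\bx[k]\|^2\le\tau^2$;
\item[(iii)] $\E\,\|\E_\sigma[\mathcal K\,|\,\bx]-\mathcal Q(\cdot|\bx)\|_1\le\delta$.
\end{itemize}
Then a release $\bz[k]$ can be drawn, using only $\theta$, $\ell$, and $R$, such that $\E\|\bz[k]-P\bx[k]\|^2\le KR^2$ and $I(\boldsymbol\sigma_k;\bz[k]\,|\,\bx)\le K\sqrt\delta$. Here $K$ depends only on $n$.
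\end{lemma}
\begin{proof}
Let $g$ be independent of everything else. Hypercontractivity, (i), and $r^r\le e^rr!$ give
\[
(\E_\sigma|\ell(g)|^J)^{1/J}\le\sum_{r\ge1}\frac{J^{r/2}(\tau\sqrt{Jr})^r}{R^r\sqrt{r!}}\le\sum_{r\ge1}\Big(\frac{\sqrt e\,J\tau}R\Big)^r\le\frac{2J\tau}R.
\]
Put $\ell'=\ell\,\mathbf 1\{|\ell|\le1/4\}$. Define $\mathcal K'$ as $\mathcal K$ with $\ell'-\E_g\ell'$ in place of $\ell$, where $\E_g$ averages over $g$ alone. This is a probability density between $1/2$ and $3/2$ times $\varphi_R(z-\theta)$. Draw $\bz[k]$ from it. The error bound follows from (ii).

Since $\E_g\ell=0$, we have $\|\mathcal K'-\mathcal K\|_1\le2\E_g|\ell-\ell'|\le2\cdot4^{J-1}\E_g|\ell|^J$. Hence $\E_\sigma\|\mathcal K'-\mathcal K\|_1\le\delta$. By (iii), the output densities $\pi_\sigma=\E_\sigma[\mathcal K'|\bx]$ satisfy $\E\|\pi_\sigma-\pi_{\sigma'}\|_1\le4\delta$ for all $\sigma,\sigma'$.

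Given $\bx$ and $\sigma$, the vector $\theta$ is Gaussian. Its mean does not depend on $\sigma$. Its covariance does not depend on $\bx$ and is at most $\tau^2I$ by (ii). So $\pi_\sigma$ lies between $1/2$ and $3/2$ times a Gaussian density with that mean and with covariance between $R^2I$ and $\frac54R^2I$. Because $3\cdot\frac45>2$, it follows that $\int\pi_\sigma^3/\pi_{\sigma'}^2\le K$. By Cauchy--Schwarz,
\[
\mathrm{KL}(\pi_\sigma\|\pi_{\sigma'})\le\int\frac{(\pi_\sigma-\pi_{\sigma'})^2}{\pi_{\sigma'}}
\le\|\pi_\sigma-\pi_{\sigma'}\|_1^{1/2}\Big(\int\frac{|\pi_\sigma-\pi_{\sigma'}|^3}{\pi_{\sigma'}^2}\Big)^{1/2}\le K\|\pi_\sigma-\pi_{\sigma'}\|_1^{1/2}.
\]
For any fixed $\sigma'$, the mutual information is at most $\max_\sigma\E\,\mathrm{KL}(\pi_\sigma\|\pi_{\sigma'})\le K\sqrt\delta$.
\end{proof}

To check (i), we use that $(\E\|X\|^a)^{1/a}\le\sqrt a\,(\E\|X\|^2)^{1/2}$ for a centered Gaussian vector $X$ and $a\ge1$.

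\subsection{The blossom kernel}
By detectability, Lemma~\ref{lem:block} applies to each $P$ with the standard basis as $u_1,\dots,u_d$. Fix an integer $J\ge2$ and release at the positive multiples $k$ of $N=2JB$. Define
\[
\theta_l=A^{2lB}P\zeta[k-2lB],\qquad l=0,\dots,J-1.
\]
These vectors use disjoint reports, all at times in $[B,2B)$ modulo $2B$. Given $\bx$ and $\sigma$, they are independent, and their means $\bar\theta_l$ do not depend on $\sigma$. Under $\E_\sigma$, each $\theta_l-P\bx[k]$ and $\bar\theta_l-P\bx[k]$ is centered Gaussian with root-mean-square norm at most $K\alpha J$. Let $\Delta$ be the sum of the norms of these $2J$ vectors. It bounds the distance between any two of the points $\theta_l,\bar\theta_l$. With $\theta=\theta_0$ and
\[
\tau=K\alpha J^2,
\]
condition (ii) and the moment bound in (i) hold.

For $a,t_1,\dots,t_{J-1}\in\RR^n$, put
\[
\mathcal B_z(a;t_1,\dots,t_{J-1})=\sum_{S\subseteq\{1,\dots,J-1\}}\frac{(J-1-|S|)!}{(J-1)!}\,D^{|S|}f_z(a)\big[(t_l-a)_{l\in S}\big].
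\]
This is affine in each $t_l$. Differentiate it in $a$ along a vector $e$. For $|S|=r<J-1$, the term $D^{r+1}f_z(a)[e,(t_l-a)_{l\in S}]$ arises once from $S$, and with a minus sign from each of its $J-1-r$ supersets of size $r+1$. These contributions cancel, since $(J-1-r)!=(J-1-r)(J-2-r)!$. What remains is
\begin{align}\label{eq:telescope}
e^\top\nabla_a\mathcal B_z=\frac1{(J-1)!}\,D^Jf_z(a)[e,t_1-a,\dots,t_{J-1}-a].
\end{align}

Take $\mathcal K(z)=\mathcal B_z(\theta_0;\theta_1,\dots,\theta_{J-1})$ and $\mathcal Q(z|\bx)=\mathcal B_z(\bar\theta_0;\bar\theta_1,\dots,\bar\theta_{J-1})$. The weights of the sets of size $r$ add up to $1/r!$, so \eqref{eq:wick} gives the first bound in (i). By conditional independence,
\[
\E_\sigma[\mathcal K(z)\,|\,\bx]=\E_\sigma[\mathcal B_z(\theta_0;\bar\theta_1,\dots,\bar\theta_{J-1})\,|\,\bx].
\]
Integrate \eqref{eq:telescope} along the segment from $\bar\theta_0$ to $\theta_0$ and apply \eqref{eq:wick}. The left side of (iii) is then at most
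\[
\frac{\sqrt{J!}}{(J-1)!}\,\E_\sigma(\Delta/R)^J\le J(\sqrt e\,\tau/R)^J\le\delta.
\]
Thus Lemma~\ref{lem:round} applies for every $R\ge16J\tau$.

For part (c), take $P=P_=+P_>$ and $R=16J\tau e^J$. Then $\alpha\le e^{KJ}$ and $\delta=e^{-J^2}$. By \eqref{eq:streamerror} and \eqref{eq:streamleak}, $\mathfrak P\le e^{KJ}$ and $\mathfrak I\le Ke^{-J^2/2}$. Choose the least $J\ge2$ for which the last bound is at most $\epsilon$. The crowd entered only through the constant in $\tau$, which needs only a bound on $\max_s\|V_s\|$. This proves part (c).

\subsection{The complex kernel}
Assume (C). Apply Lemma~\ref{lem:block} to $P_>$ with neutral $u_1,\dots,u_d$ whose span contains all neutral vectors. Release at the times $k\equiv B$ modulo $2B$. This stream uses only reports at times in $[0,B)$ modulo $2B$.

Write $\zeta[k]=\theta+\ii\eta$ with $\theta,\eta$ real. Extend $\varphi_R$ to $\CC^n$ as an entire function and, with $g=(z-\theta)/R$, put
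\[
\mathcal K(z)=\Re\varphi_R(z-\zeta[k])=\varphi_R(z-\theta)\,\Re\exp\Big(\frac{\ii g^\top\eta}R+\frac{\|\eta\|^2}{2R^2}\Big).
\]
The Hermite generating function gives the first bound in (i) with $\Delta=\|\eta\|$. Since $P_>\bx[k]$ is real, Lemma~\ref{lem:block} gives the rest of (i), and (ii), for a constant $\tau$ with $\tau^2\ge\max_\sigma\E_\sigma\|\zeta[k]-P_>\bx[k]\|^2$.

For (iii), let $\bar\zeta=\E[\zeta[k]\,|\,\bx]$. We have
\begin{gather*}
\varphi_R(z-\zeta[k])=(2\pi)^{-n}\int_{\RR^n}e^{\ii\xi^\top(z-\zeta[k])-R^2\|\xi\|^2/2}\,d\xi,\\
\E_\sigma\big[e^{-\ii\xi^\top\zeta[k]}\,\big|\,\bx\big]=e^{-\ii\xi^\top\bar\zeta}\prod_{j<B}\exp\Big(-\tfrac12(\xi^\top c_j)^2\,u(j)^\top V_{\sigma_j}u(j)\Big).
\end{gather*}
By neutrality, the last expression does not depend on $\sigma$. Fubini's theorem applies because $\E_\sigma[e^{\xi^\top\eta}|\bx]\le\exp(\xi^\top\Im\bar\zeta+\tau^2\|\xi\|^2/2)$ and $R>\tau$. So $\E_\sigma[\mathcal K|\bx]$ does not depend on $\sigma$, and (iii) holds with left side zero.

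Take $R=16eJ\tau$, so that $\delta=e^{-J}$. The stream has error at most $KJ^2$. If $P_=\ne0$, add a blossom stream for $P_=$, with its own $\tau$ and again $R=16eJ\tau$. For that stream $\alpha\le KJ^n$, so its error is at most $J^K$. The two streams use disjoint reports, and \eqref{eq:streamleak} gives $\mathfrak I\le Ke^{-J/2}$. Taking $J=\lceil2\ln(K/\epsilon)\rceil$ proves part (b).

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Fix an eigenpair $(\lambda,\phi)$ that violates (R) in part (a), or (C) in part (b). Scale $\phi$ so that $\psi=\Re\phi$ is a unit vector. Put $b=C\phi$, and let $\mathcal V$ be the real span of $\Re b$ and $\Im b$.

Consider an $\epsilon$-private anonymous estimator with $\mathfrak P\le D$, where $0<\epsilon<1$ and $D$ is at least a large constant $D_0$. We show that $\ln(1/\epsilon)\le D^K$ in part (a) and $\ln(1/\epsilon)\le K\ln^2D$ in part (b). The proposition follows on taking $D=\max(\mathfrak P,D_0)$.

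Put $t=1/(16\sqrt D)$ and $\vartheta_0=\pi/t$. Choose a window length $M$ and weights $r_0,\dots,r_M$ as follows:
\begin{itemize}
\item in part (a), $M=\lceil D^2\rceil$ and $r_j=1-j/M$;
\item in part (b), $M=\lceil\ln D/\ln|\lambda|\rceil$, $r_j=1$ for $j<M$, and $r_M=0$.
\end{itemize}

\subsection{Reduction to one bounded function}
Windows of length $M$ whose endpoints are congruent modulo $M$ are disjoint. The identities are independent of each other and of the states, so
\[
\sum_{k=M}^TI(\bs[k-M+1:k];\hx[k],\bx[0:k])\le M\,I(\bs[0:T];\hx[0:T]\,|\,\bx[0:T]).
\]
Markov's inequality over $k$, with $T$ large, yields a time $k\ge M$ such that
\begin{align}\label{eq:goodtime}
\E\|\be[k]\|^2\le4D,\qquad I(\bs[k-M+1:k];\hx[k],\bx[0:k])\le4M\epsilon.
\end{align}
Fix this $k$. For $\sigma\in\S^M$, let $\E_\sigma$ now denote expectation given $\bs[k-j]=\sigma_j$ for $0\le j<M$. Let $\Pi_\sigma$ be the corresponding law of $(\hx[k],\bx[0:k])$. Each $\sigma$ has probability at least $e^{-KM}$, so Pinsker's inequality gives
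\begin{align}\label{eq:pinsker}
\|\Pi_\sigma-\Pi_{\sigma'}\|_1\le\epsilon^{1/2}e^{KM}.
\end{align}

For $h=(h_0,\dots,h_{M-1})\in(\RR^d)^M$, let $\Phi(h)$ be the expectation of $\exp(\ii t\psi^\top\be[k])$ when the measurement noise at each time $k-j$ is replaced by the constant $h_j$. Then $|\Phi|\le1$. Because the estimator is anonymous, $\Phi$ is the same for every $\sigma$. Let $\gamma_s$ be the density of $\mathcal N(0,V_s)$, let $\gamma=\sum_sp(s)\gamma_s$, and set
\[
G_\sigma=\Phi*(\gamma_{\sigma_0}\otimes\dots\otimes\gamma_{\sigma_{M-1}}),\qquad G=\Phi*\gamma^{\otimes M}.
\]

Let $a\in(\RR^n)^M$ and put $a_M=0$. Adding $a_j$ to each $\bx[k-j]$ amounts to adding $a_j-Aa_{j+1}$ to $\bw[k-j-1]$. Since $W\succ0$, the shifted trajectory has a likelihood ratio $\Lambda_a(\bx[0:k])$ with respect to the original one, and
\[
\E\Lambda_a^2=e^{\mathcal E(a)},\qquad \mathcal E(a):=\sum_{j<M}\|W^{-1/2}(a_j-Aa_{j+1})\|^2.
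\]
The shift adds $Ca=(Ca_j)_{j<M}$ to the reports and $a_0$ to $\bx[k]$. Hence
\begin{align}\label{eq:shift}
G_\sigma(Ca)=e^{\ii t\psi^\top a_0}\,\E_\sigma\big[e^{\ii t\psi^\top\be[k]}\Lambda_a\big].
\end{align}

Let $a_j^*=r_j\Re(\lambda^{-j}\phi)$ and $h^*=Ca^*$. Each $h_j^*$ is a combination of $\Re b$ and $\Im b$ with coefficients in $[-1,1]$. Since $a_j^*-Aa_{j+1}^*=(r_j-r_{j+1})\Re(\lambda^{-j}\phi)$, we have $\mathcal E(a^*)\le K/D^2$ in both parts. Thus $\mathcal E(\vartheta a^*)\le1/100$ for $|\vartheta|\le D^{3/4}$. \emph{From now on $\vartheta$ lies in this range.}

Averaging \eqref{eq:shift} over $\sigma$ and using $\psi^\top a_0^*=1$ gives the consequence of accuracy:
\begin{align}\label{eq:accuracy}
|G(\vartheta h^*)-e^{\ii t\vartheta}|\le t\,\E\|\be[k]\|+\E|\Lambda_{\vartheta a^*}-1|\le\tfrac18+\sqrt{e^{1/100}-1}\le\tfrac14.
\end{align}
For the consequence of privacy, let $C^+$ be a right inverse of $C$ and take $a=\vartheta a^*+C^+h$. Then $\mathcal E(a)\le1+K\|h\|^2$. By \eqref{eq:shift}, Cauchy--Schwarz, and \eqref{eq:pinsker},
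\[
|(G_\sigma-G_{\sigma'})(\vartheta h^*+h)|\le\big(2e^{\mathcal E(a)}\|\Pi_\sigma-\Pi_{\sigma'}\|_1\big)^{1/2}\le\epsilon^{1/4}e^{K(M+\|h\|^2)}.
\]
The left side is also at most $2$. A weighted geometric mean of the two bounds shows that, for each small constant $\kappa>0$, there is $c>0$ with
\begin{align}\label{eq:privacy}
|(G_\sigma-G_{\sigma'})(\vartheta h^*+h)|\le2\epsilon^ce^{\kappa(M+\|h\|^2)}\qquad\text{for all }h.
\end{align}

\subsection{Approximate differential equations}
We next replace $G$ by a nearby function that is almost annihilated by every $q_s(\nabla_j)$, where $\nabla_j$ is the gradient in $h_j$. Let $\bar\gamma_s$ be the average over $v\in[0,1]$ of the densities of $\mathcal N(0,(1-v)V_1+vV_s)$. The heat equation gives
\begin{align}\label{eq:heat}
q_s(\nabla)\bar\gamma_s=2(\gamma_s-\gamma_1).
\end{align}
Put $\Gamma=\gamma_1*\gamma_1*\bar\gamma_2*\dots*\bar\gamma_m$. Let $\chi$ be a smooth even function equal to one on the unit ball and to zero outside the ball of radius two. We use the same symbol in dimensions $d$ and one. For a Schwartz function $f$ on $\RR^d$ and an integer $r\ge0$, Fourier inversion gives
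\begin{align}\label{eq:fourier}
\int(1+\|y\|)^r|f(y)|\,dy\le K_r\max_{|\alpha|\le r+d+1}\|\partial^\alpha\widetilde f\|_1,
\end{align}
where $\alpha$ now denotes a multi-index.

\begin{lemma}\label{lem:wiener}
For large $M$, there is a function $\nu$ supported in the ball of radius $\sqrt M$, with $\|\nu\|_1\le M^K$, such that $\mu=\Gamma*\nu$ satisfies $\|\partial^\alpha(\mu-\gamma)\|_1\le1/(10M)$ for $|\alpha|\le4$.
\end{lemma}
\begin{proof}
Define $\nu_0$ by $\widetilde\nu_0(u)=\chi(u/U)\widetilde\gamma(u)/\widetilde\Gamma(u)$. By \eqref{eq:fourier}, $\|\partial^\alpha(\Gamma*\nu_0-\gamma)\|_1\le Ke^{-cU^2}$ for $|\alpha|\le4$ and $U\ge1$. This is at most $1/(20M)$ when $U$ is a large constant times $\sqrt{\ln M}$.

The function $\widetilde\Gamma$ is a mixture of functions $e^{-u^\top Vu/2}$ with $0\preceq V\preceq KI$. Hence $\widetilde\Gamma(u)\ge e^{-K\|u\|^2}$ and $|\partial^\alpha\widetilde\Gamma|\le K_\alpha(1+\|u\|)^{|\alpha|}\widetilde\Gamma$ for every $\alpha$. It follows that
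\[
|\partial^\alpha(1/\widetilde\Gamma)|\le K_\alpha(1+\|u\|)^{|\alpha|}e^{K\|u\|^2},
\]
where the constant in the exponent does not depend on $\alpha$. By \eqref{eq:fourier}, $\int(1+\|y\|)^r|\nu_0|\le K_rM^{K'}$ with $K'$ independent of $r$.

Fix $r\ge2K'+4$, and let $\nu$ be the restriction of $\nu_0$ to the ball of radius $\sqrt M$. Then $\|\nu-\nu_0\|_1\le KM^{-2}$. Since $\|\partial^\alpha\Gamma\|_1\le K$ for $|\alpha|\le4$, the claim follows.
\end{proof}

Put $H=\Phi*\mu^{\otimes M}$ and $f(\vartheta)=H(\vartheta h^*)$. These functions are smooth, and $|H-G|\le(1+1/(10M))^M-1\le1/4$. By \eqref{eq:accuracy},
\begin{align}\label{eq:oscillate}
|f(l\vartheta_0)-(-1)^l|\le\tfrac12\qquad\text{for integers }0\le l\le D^{3/4}/\vartheta_0.
\end{align}

\begin{lemma}\label{lem:pde}
Let $\partial$ be a product of $J\ge0$ derivatives, each taken in one of $h_0,\dots,h_{M-1}$ along a unit vector. For all $s$, $j$, and $h$,
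\[
|(\partial\,q_s(\nabla_j)H)(\vartheta h^*+h)|\le\epsilon^cK^JJ!\,e^{K(M^2+\|h\|^2)}.
\]
\end{lemma}
\begin{proof}
We may assume $s\ne1$. Let $\sigma'=(1,\dots,1)$, and let $\sigma$ agree with it except that $\sigma_j=s$. In variable $j$, apply \eqref{eq:heat} to the factor $\bar\gamma_s$ of $\mu$. In every other variable, split off one factor $\gamma_1$. In all variables, put the derivatives in $\partial$ on a remaining factor $\gamma_1$. This gives
\[
\partial\,q_s(\nabla_j)H=2(G_\sigma-G_{\sigma'})*(\rho_0\otimes\dots\otimes\rho_{M-1}),\qquad \rho_l=(\partial^{(l)}\gamma_1)*\nu*\Gamma_l.
\]
Here $\partial^{(l)}$ has order $J_l$, with $\sum_lJ_l=J$, and $\Gamma_l$ is a mixture of centered Gaussian densities with covariances at most $KI$.

Fix a small $\kappa>0$ and integrate the moduli of the three factors of $\rho_l$ against $e^{6\kappa\|y\|^2}$. The first integral is at most $K^{J_l+1}\sqrt{J_l!}$, by Cauchy--Schwarz and \eqref{eq:wick} after a linear change of variables. The second is at most $e^{KM}$ by Lemma~\ref{lem:wiener}. The third is at most $K$. Hence
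\[
\int e^{2\kappa\|y\|^2}|\rho_l(y)|\,dy\le K^{J_l}J_l!\,e^{KM}.
\]
Now apply \eqref{eq:privacy} inside the convolution, using $\|h-h'\|^2\le2\|h\|^2+2\|h'\|^2$ and $\prod_lJ_l!\le J!$.
\end{proof}

\subsection{Part (b)}
Here $b^\top u=0$ for every neutral $u\in\CC^d$. The neutral set is closed under conjugation, so the forms $(\Re b)^\top u$ and $(\Im b)^\top u$ vanish on it too. By Hilbert's Nullstellensatz, a polynomial that vanishes on the common complex zeros of the $q_s$ has a power in the ideal they generate. Hence, for some $N\ge2$, every monomial of degree $N$ in these two forms lies in that ideal. Therefore
\begin{align}\label{eq:null}
(h_j^{*\top}u)^N=\sum_sq_s(u)\,\mathcal P_{s,j}(u),
\end{align}
where $\mathcal P_{s,j}$ is homogeneous of degree $N-2$ with coefficients bounded by $K$.

Let $J=NM$. For large $D$ we have $J\vartheta_0\le D^{3/4}$. Expand
\[
f^{(J)}(\vartheta)=\Big(\Big(\sum_{j<M}h_j^{*\top}\nabla_j\Big)^JH\Big)(\vartheta h^*)
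\]
into $M^J$ terms. In each term some index $j$ occurs at least $N$ times. By \eqref{eq:null} and Lemma~\ref{lem:pde},
\[
|f^{(J)}(\vartheta)|\le\epsilon^c(KM)^JJ!\,e^{KM^2}\le\epsilon^ce^{KM^2}.
\]
The $J$th difference of $f$ with step $\vartheta_0$ is an integral of $f^{(J)}$ over a cube of side $\vartheta_0$. With \eqref{eq:oscillate} and $\vartheta_0\le e^{KM}$, this gives
\[
2^{J-1}\le\Big|\sum_{l=0}^J(-1)^l\binom Jlf(l\vartheta_0)\Big|\le\vartheta_0^J\sup_{[0,J\vartheta_0]}|f^{(J)}|\le\epsilon^ce^{KM^2}.
\]
Thus $\ln(1/\epsilon)\le KM^2\le K\ln^2D$.

\subsection{Part (a)}
Let $Q=\sum_sq_s^2$. Its real zeros are the real neutral vectors, and these are orthogonal to $\mathcal V$. The \L{}ojasiewicz inequality~\cite[Cor.~2.6.7]{bcr} states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^N\le K|f_1|$ for some $N$ and $K$. Apply it on the unit sphere to $Q$ and the length of the projection onto $\mathcal V$. By homogeneity, for some $N\ge4$,
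\begin{align}\label{eq:loj}
|\beta^\top u|^N\le K\|u\|^{N-4}Q(u)\qquad\text{for all }u\in\RR^d\text{ and unit }\beta\in\mathcal V.
\end{align}

By \eqref{eq:oscillate}, $|f(\vartheta_0)-f(0)|\ge1$, so $|f'(\vartheta)|\ge1/\vartheta_0$ for some $\vartheta\in[0,\vartheta_0]$. For an index $j$, let $F(y)$ be the value of $H$ at $\vartheta h^*$ with $y\in\RR^d$ added to its $j$th component. Since $f'$ is a sum of $M$ directional derivatives, we can choose $j$ and a unit $\beta\in\mathcal V$ such that
\begin{align}\label{eq:slope}
|\partial_\beta F(0)|\ge\frac1{KM\vartheta_0}\ge M^{-2}.
\end{align}
The function $F$ is the convolution of $\mu$ with a function bounded by $\|\mu\|_1^{M-1}\le2$. By Lemma~\ref{lem:wiener}, $F$ and its derivatives up to order four are bounded by $K$.

Put $\tau=M^{-3}$, and split $\partial_\beta F$ using the Fourier multipliers
\[
1-\chi(\tau u),\qquad\chi(\tau u)\chi(\beta^\top u/\tau),\qquad\chi(\tau u)\big(1-\chi(\beta^\top u/\tau)\big).
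\]
The first piece is the error of mollifying the Lipschitz function $\partial_\beta F$ at scale $\tau$, so it is at most $K\tau$. The second involves a convolution along $\beta$ at scale $1/\tau$. Moving $\partial_\beta$ onto that kernel bounds it by $K\tau$ as well. The third piece is $\Psi*Q(\nabla)F$, where
\[
\widetilde\Psi(u)=\frac{\ii\beta^\top u\;\chi(\tau u)\big(1-\chi(\beta^\top u/\tau)\big)}{Q(u)}.
\]
On the support of the numerator, $\|u\|\le2/\tau$ and $|\beta^\top u|\ge\tau$, so $Q(u)\ge c\tau^{2N}$ by \eqref{eq:loj}. Then \eqref{eq:fourier} gives $\int(1+\|y\|)|\Psi|\le\tau^{-K'}$ for a constant $K'$.

Let $Y=\tau^{-K'-1}$. As $Q(\nabla)F$ is bounded by $K$, the region $\|y\|>Y$ contributes at most $K\tau$ to the third piece at the origin. On $\|y\|\le Y$, apply Lemma~\ref{lem:pde} with $J=2$. With \eqref{eq:slope}, we obtain
\[
M^{-2}\le KM^{-3}+\tau^{-K'}\epsilon^ce^{K(M^2+Y^2)}.
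\]
For large $M$, this gives $\ln(1/\epsilon)\le M^K$. Since $M=\lceil D^2\rceil$, part (a) follows.

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
Use the setting of Appendix~\ref{app:lower} for part (a). For a linear estimator, put $u_j=tF_{k,k-j}^\top\psi\in\RR^d$. Then
\[
G(h)=G(0)\exp\Big(\ii\sum_{j<M}u_j^\top h_j\Big),\qquad G(0)=\Phi(0)\prod_{j<M}\widetilde\gamma(u_j).
\]
By \eqref{eq:accuracy}, $|G(0)|\ge3/4$. Hence $\widetilde\gamma(u_j)\ge3/4$ and $\|u_j\|\le K$ for every $j$. Moreover,
\[
\E\big[e^{\ii t\psi^\top\be[k]}\,\big|\,\bs[k-j]=s\big]=G(0)\,\widetilde\gamma_s(u_j)/\widetilde\gamma(u_j).
\]
By \eqref{eq:goodtime} and Pinsker's inequality for the single identity $\bs[k-j]$, these numbers differ by at most $K\sqrt{M\epsilon}$ as $s$ varies. Since $\widetilde\gamma_s(u)=e^{-u^\top V_su/2}$ and $\|u_j\|\le K$, we get $Q(u_j)\le KM\epsilon$. Then \eqref{eq:loj} gives $|u_j^\top h_j^*|\le K(M\epsilon)^{1/N}$. Using \eqref{eq:accuracy} again,
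\[
\tfrac32\le|G(\vartheta_0h^*)-G(0)|\le\vartheta_0\sum_{j<M}|u_j^\top h_j^*|\le K\vartheta_0M(M\epsilon)^{1/N}.
\]
As $M=\lceil D^2\rceil$ and $\vartheta_0=16\pi\sqrt D$, this yields $\epsilon\ge D^{-K}$. Taking $D=\max(\mathfrak P,D_0)$ proves the claim.

\section{Proof of Corollary~\ref{cor:generic}}\label{app:generic}
For almost every $(A,C)$, Assumption~3 holds and no eigenvalue has modulus one.

Let $m\le d$. For any covariances, the $m-1<d$ homogeneous equations $q_s=0$ have a solution $u\in\CC^d\setminus\{0\}$. The determinant of the observability matrix of $(A,u^\top C)$ is a nonzero polynomial in the entries of $(A,C)$. So (C) holds for almost every $(A,C)$. The set of models satisfying (C) is semialgebraic, hence measurable, and Fubini's theorem and Proposition~\ref{prop:upper}(b) give the claim.

Let $m>d$. The resultant of $q_2,\dots,q_{d+1}$ is a polynomial in their coefficients that vanishes exactly when they have a common nonzero complex root~\cite[Ch.~3]{cox}. It is nonzero when $q_{l+1}(u)=u_l^2$ for $l=1,\dots,d$. Hence, for almost all covariances, only $u=0$ is neutral. Since $A$ has an eigenvalue of modulus above one, (C) fails and Corollary~\ref{cor:main} applies.

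\end{document}
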